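# No common stepsize improves the worst-case order of the alternating CQ algorithm for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast Moudafi's alternating CQ algorithm can be made by the choice of its stepsize. For every $n$ we construct a consistent split equality problem in Hilbert space on which every sequence of nonnegative stepsizes, equal or comparable in the two half-steps, leaves a residual of order at least $n^{-1/2}$ throughout the first $n$ iterations. A constant stepsize therefore has the optimal worst-case order, even among rules that know the whole problem. This contrasts with the simultaneous CQ algorithm, which long steps are known to accelerate. For equal stepsizes the lower bound persists, up to a logarithmic factor, on a single unconstrained problem. Finally, when the sets are affine and the two stepsizes may be very different, we give a schedule whose residual after $n$ iterations is $O(n^{-0.657})$.

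**MSC:** 47J25; 65J15; 90C25; 90C60

**Keywords:** Split equality problem; Alternating CQ algorithm; Variable stepsize; Convergence rate; Lower bound

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The split equality problem (SEP) of Moudafi [15] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1}$$

For $B=I$ it is the split feasibility problem of Censor and Elfving [8], for which Byrne [6] designed the CQ algorithm. We assume throughout that the solution set $S$ of (1) is nonempty.

The CQ algorithm has two standard extensions to the SEP. One is the simultaneous CQ algorithm [7]:

$$\begin{cases}x_{k+1}=P_C(x_k-\gamma_kA^*(Ax_k-By_k)),\\ y_{k+1}=P_Q(y_k+\gamma_kB^*(Ax_k-By_k)).\end{cases} \tag{2}$$

The other is the alternating CQ algorithm:

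$$\begin{cases}x_{k+1}=P_C(x_k-\alpha_kA^*(Ax_k-By_k)),\\ y_{k+1}=P_Q(y_k+\beta_kB^*(Ax_{k+1}-By_k)).\end{cases} \tag{3}$$

Moudafi [15] introduced (3) with a *common stepsize* $\alpha_k=\beta_k=\gamma_k$, restricted in terms of $\|A\|$ and $\|B\|$. We write $r_k=Ax_k-By_k$ for the residual.

Much work on CQ algorithms concerns the choice of the stepsize; see, for example, [9, 13, 16]. For the alternating algorithm, Yu and Wang [19] removed the dependence on the operator norms. They proved weak convergence for the common stepsize

$$\gamma_k=\frac{\rho_k}{\max\{\|A^*r_k\|,\|B^*r_k\|,\delta\}},\qquad \sum_k\rho_k=\infty,\quad\sum_k\rho_k^2<\infty, \tag{4}$$

where $\rho_k>0$ and $\delta>0$. Such results leave open how much speed a good rule can gain.

Suppose that $\|A\|,\|B\|\le1$, and let $R$ be the distance from $(x_0,y_0)\in C\times Q$ to $S$. Suitable constant stepsizes give $\|r_n\|=O(Rn^{-1/2})$ for both algorithms. For (2) one can do better, because it is the projected gradient method for $\frac12\|Ax-By\|^2$. On affine sets, Chebyshev stepsizes in the manner of Young [18] give $\|r_n\|=O(Rn^{-1})$. For general convex sets, Bok and Altschuler [4] extended the long-step schedules of [1, 10] to projected gradient descent. Their dimension-free bound on the objective has order $n^{-\log_2(1+\sqrt2)}$ for $n=2^j-1$, which gives $\|r_n\|=O(Rn^{-0.635})$.

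This suggests the following question: can any choice of the stepsize, with or without knowledge of the norms, accelerate the alternating algorithm? We prove three results, all under the normalization above.

1. For common stepsizes, and more generally for comparable ones, the answer is no. For each $n$ there is one SEP on which *all* such sequences give $\|r_k\|\ge \varepsilon Rn^{-1/2}$ for every $k\le n$, with $\varepsilon>0$ independent of $n$ (Theorem 3.3). This order is sharp.
2. Constraints are not the cause. On one unconstrained SEP, all sequences of common stepsizes give $\|r_n\|\ge\varepsilon n^{-1/2}(\log n)^{-5/2}$ for every $n\ge2$ (Theorem 4.2).
3. For affine sets, acceleration returns if the two blocks take their long steps at different times. For each $n$ an explicit schedule gives $\|r_n\|\le7Rn^{-0.657}$ (Theorem 5.2).

Algorithm (3) is a two-block cyclic gradient method, for which the classical rate is found in [3]. Stepsizes for cyclic coordinate descent have been optimized numerically in [12]. We know of no earlier lower bound for (3) that rules out acceleration by arbitrary common stepsizes.

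The closest lower bounds concern ordinary gradient descent [11, 14, 17]. They treat predetermined schedules and show that the exponent $\log_2(1+\sqrt2)$ is optimal there. Our use of long steps to pass the error to fresh coordinates is in their spirit, but our problem is fixed before the stepsizes are chosen. The recursive form of the schedule in Section 5 is modeled on [1].

## 2 Preliminaries

All stepsizes are nonnegative. For self-adjoint operators, $U\le V$ means that $V-U$ is positive semidefinite.

**Definition 2.1** A *normalized instance* is a consistent SEP with $\|A\|,\|B\|\le1$, together with a starting point $(x_0,y_0)\in C\times Q$. We put $R=\operatorname{dist}((x_0,y_0),S)$.

**Definition 2.2** Let $K\ge1$. The stepsizes in (3) are *$K$-balanced* if

$$\max\{\alpha_k,\beta_k\}\le K(1+\min\{\alpha_k,\beta_k\})\quad\text{for all }k.$$

Common stepsizes are $1$-balanced. We use the projection inequality [2]

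$$\langle u-P_Cu,\,z-P_Cu\rangle\le0\qquad(z\in C) \tag{5}$$

and two classical facts about polynomials. The first follows from the Legendre expansion, and the second from the extremal growth of Chebyshev polynomials.

**Lemma 2.3** ([5]) *Let $F$ be a real polynomial of degree at most $m$. Then*

(i) $\max_{[0,b]}F^2\le\dfrac{(m+1)^2}{b}\displaystyle\int_0^bF^2$ *for $b>0$;*

(ii) $|F(-\sigma)|\le e^{2m\sqrt\sigma}\max_{[0,1]}|F|$ *for $\sigma\ge0$.*

The next estimate is the standard consequence of Moudafi's energy inequality [15]. We include it to show that our lower bound is sharp.

**Lemma 2.4** *On a normalized instance, (3) with $\alpha_k=\beta_k=1$ gives $\|r_n\|\le R/\sqrt{2n}$ for $n\ge1$.*

*Proof* Let $(x^*,y^*)$ be the solution nearest to $(x_0,y_0)$. Put $a_k=A(x_k-x^*)$ and $b_k=B(y_k-y^*)$. Taking $z=x_k$ in (5) gives $\|x_{k+1}-x_k\|^2\le\langle r_k,a_k-a_{k+1}\rangle$, and hence $\|a_{k+1}-b_k\|\le\|r_k\|$. In the same way, $\|r_{k+1}\|\le\|a_{k+1}-b_k\|$.

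Taking $z=x^*$ and $z=y^*$ in (5), and using $\|A\|,\|B\|\le1$, we obtain

$$\begin{aligned}\|x_{k+1}-x^*\|^2+\|a_{k+1}-b_k\|^2&\le\|x_k-x^*\|^2-\|a_k\|^2+\|b_k\|^2,\\ \|y_{k+1}-y^*\|^2+\|r_{k+1}\|^2&\le\|y_k-y^*\|^2-\|b_k\|^2+\|a_{k+1}\|^2.\end{aligned}$$

Thus the nonnegative quantity $\|x_k-x^*\|^2-\|a_k\|^2+\|y_k-y^*\|^2$ decreases by at least $2\|r_n\|^2$ in each of the first $n$ iterations. Initially it is at most $R^2$. □

Given nonnegative numbers $\gamma_0,\dots,\gamma_{n-1}$ and $t>0$, we write

$$N(t)=\#\{k<n:\gamma_k>t\},\qquad \Sigma(t)=\sum_{k<n}\min\{\gamma_k,t\}=\int_0^tN(\tau)\,d\tau .$$

**Lemma 2.5** *For every $t_0\ge1$ there is $\Lambda\ge1$, depending only on $t_0$, such that one of the following holds:*

(i) $\sum_{k<n}\gamma_k\le\Lambda n$;

(ii) *for some $t\ge t_0$, both $\Sigma(t)\le\Lambda n$ and $\Sigma(t)<t^{17/16}N(t)$.*

*Proof* Put $t_j=2^jt_0$ and $\Lambda=t_0\prod_{j\ge0}(1+t_j^{-1/16})<\infty$. We have $\Sigma(t_0)\le t_0n$. If $\Sigma(t_j)\ge t_j^{17/16}N(t_j)$, then

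$$\Sigma(t_{j+1})\le\Sigma(t_j)+t_jN(t_j)\le(1+t_j^{-1/16})\Sigma(t_j).$$

If the hypothesis holds for every $j$, we get (i). Otherwise the first $t_j$ for which it fails satisfies (ii). □

**Lemma 2.6** *Let $\gamma_k\ge0$. Define polynomials in $\sigma$ by $\xi_0=1$, $\zeta_0=\sigma$ and*

$$\xi_{k+1}=\xi_k+\gamma_k\zeta_k,\qquad \zeta_{k+1}=(1-\gamma_k)^2\zeta_k+\gamma_k\sigma\xi_{k+1}. \tag{6}$$

*Then $E_n=\xi_n+\frac12\zeta_n$ has degree at most $n+1$, and*

$$E_n(\sigma)\ge\prod_{k<n}\Big(1+\frac{\sigma\gamma_k^2}{10}\Big)\qquad(0<\sigma\le1).$$

*Proof* By induction, $\deg\xi_k\le k$ and $\deg\zeta_k\le k+1$. Fix $\sigma\in(0,1]$. Then all $\xi_k,\zeta_k$ are nonnegative and $\xi_{k+1}\ge\xi_k$.

We claim that $\zeta_k\ge\sigma\xi_k/4$. This holds for $k=0$. If $\gamma_k\ge1/4$, the claim for $k+1$ is immediate from (6). If $\gamma_k<1/4$, it follows from

$$\zeta_{k+1}-\frac\sigma4\xi_{k+1}\ge\Big(1-2\gamma_k-\frac{\gamma_k}4\Big)\zeta_k+\gamma_k\sigma\xi_k-\frac\sigma4\xi_k\ge(1-4\gamma_k)\Big(\zeta_k-\frac\sigma4\xi_k\Big).$$

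The claim gives $E_k\le5\zeta_k/\sigma$. Hence, by (6),

$$E_{k+1}=E_k+\tfrac12\gamma_k^2\zeta_k+\tfrac12\gamma_k\sigma\xi_{k+1}\ge\Big(1+\frac{\sigma\gamma_k^2}{10}\Big)E_k .$$

Since $E_0\ge1$, the result follows. □

**Definition 2.7** Let $\Pi\ge0$ be a bounded self-adjoint operator. A bounded self-adjoint operator $W$ is *admissible for $\Pi$* if $\Pi W\Pi\le\Pi$.

Every self-adjoint operator below an admissible one is admissible.

**Lemma 2.8** *Suppose that $W$ and $-4U$ are admissible for $\Pi$. Then $\Pi'=\Pi U\Pi U\Pi$ is positive semidefinite, and both $3W-2U$ and $12W-16U$ are admissible for $\Pi'$.*

*Proof* Admissibility gives $\Pi^{1/2}W\Pi^{1/2}\le I$ on the closure of the range of $\Pi^{1/2}$. The operator on the left vanishes on the orthogonal complement, so the inequality holds everywhere. Likewise $M=\Pi^{1/2}U\Pi^{1/2}\ge-\frac14I$.

Put $F=\Pi^{1/2}M$, so that $\Pi'=FF^*$. For $a\ge0$ and real $b$,

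$$F^*(aW-bU)F\le aM^2-bM^3 .$$

The right side is at most $I$ for $(a,b)=(3,2)$ and $(a,b)=(12,16)$, because

$$I-3M^2+2M^3=(I-M)^2(I+2M),\qquad I-12M^2+16M^3=(I-2M)^2(I+4M).$$

Multiplying by $F$ on the left and by $F^*$ on the right completes the proof. □

## 3 A sharp lower bound for balanced stepsizes

A long step in $x$ that is followed at once by a long step in $y$ can magnify an error by the product of the two stepsizes. The following problem uses constraints to collect this gain repeatedly.

**Problem 3.1** Let $\mu_i\in(0,1]$ and $c_i\in(0,\infty]$ for $i\ge0$. In the space $\ell^2\times\ell^2$, write $x=(w_i,p_i)_{i\ge0}$ and $y=(v_i,q_i)_{i\ge0}$. Define

$$Ax=(\sqrt{\mu_i}\,w_i,\;p_i)_{i\ge0},\qquad By=(\sqrt{\mu_i}\,v_i,\;q_i)_{i\ge0},$$

$$C=\{x: w_i-p_i\le c_i\text{ for all }i\},\qquad Q=\{y: q_i\le v_{i+1}\text{ for all }i\}.$$

At the starting point, $v_0=1$ and all other coordinates vanish.

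This is a normalized instance, and the origin is a solution. The constraints involve disjoint pairs of coordinates, so the two half-steps of (3) are explicit.

- The $x$-step forms $\tilde w_i=w_i+\alpha_k\mu_i(v_i-w_i)$ and $\tilde p_i=p_i+\alpha_k(q_i-p_i)$. It then subtracts $\frac12(\tilde w_i-\tilde p_i-c_i)_+$ from $\tilde w_i$ and adds it to $\tilde p_i$.
- The $y$-step uses the new $x$ to form $\tilde v_i=v_i+\beta_k\mu_i(w_i-v_i)$ and $\tilde q_i=q_i+\beta_k(p_i-q_i)$. It then subtracts $\frac12(\tilde q_i-\tilde v_{i+1})_+$ from $\tilde q_i$ and adds it to $\tilde v_{i+1}$.

We call the four coordinates with index $i$ the $i$th *link*. We say that link $i$ *starts at time $s$ with amplitude $V>0$* if all coordinates with index at least $i$ vanish at the iterates $0,\dots,s$, except that $v_i=V$ at iterate $s$. In that case the parameters with index at least $i$ play no part in the first $s$ iterations. Thus this property and the value $V$ depend only on the stepsizes and on $(\mu_j,c_j)_{j<i}$. Link $0$ starts at time $0$ with amplitude $1$.

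In this section we put $\gamma_k=\max\{\alpha_k,\beta_k\}$.

**Lemma 3.2** *Suppose that link $i$ starts at time $s$ with amplitude $V$. Let $l\ge s$ satisfy $\mu_i\sum_{k=s}^{l-1}\gamma_k\le\frac14$. Let $w$ and $d$ be the values of $w_i$ and $v_i-w_i$ at iterate $l$ when $c_i$ is replaced by $\infty$. These values do not depend on the parameters of later links, and*

$$d\ge V/2,\qquad 0\le w\le d/2 .$$

*For the actual value of $c_i$, the following hold.*

(i) *If $c_i\ge w$, then $\|r_l\|^2\ge\mu_id^2$.*

(ii) *Let $\alpha_l,\beta_l>0$ and $J=\alpha_l\mu_id$. If $w\le c_i\le w+J/2$, then link $i+1$ starts at time $l+1$ with an amplitude $V'\in[\beta_lJ/8,\ \beta_lJ/4]$.*

*Proof* First let $c_i=\infty$. Then $p_i$, $q_i$ and all later links remain zero. Write $w^k$ and $d^k$ for the values of $w_i$ and $v_i-w_i$ at iterate $k$. Whatever the earlier links do, the projection onto $Q$ can only increase $v_i$. Therefore, for $s\le k<l$,

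$$w^{k+1}=w^k+\alpha_k\mu_id^k,\qquad d^{k+1}\ge(1-\alpha_k\mu_i)(1-\beta_k\mu_i)d^k .$$

It follows that $d^k>0$, that $w^k$ is nondecreasing, and that

$$d=d^l\ge\Big(1-2\mu_i\sum_{j=s}^{l-1}\gamma_j\Big)d^k\ge\frac{d^k}2\qquad(s\le k\le l).$$

In particular, $d\ge V/2$ and $w=\mu_i\sum_{k=s}^{l-1}\alpha_kd^k\le d/2$.

If $c_i\ge w$, the constraint $w_i-p_i\le c_i$ is not violated in the first $l$ iterations. The iterates $0,\dots,l$ are then the same as for $c_i=\infty$, which proves (i).

In case (ii), the next $x$-step gives $p_i=\frac12(w+J-c_i)\in[J/4,J/2]$. The following $y$-step has $\tilde q_i=\beta_lp_i$ and $\tilde v_{i+1}=0$, so it gives $v_{i+1}=\beta_lp_i/2$. All other coordinates with index at least $i+1$ remain zero. □

To use (ii), the threshold $c_i$ must lie in an interval that depends on the stepsizes. We remove this dependence by placing all choices of the parameters side by side in one Hilbert space.

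**Theorem 3.3** *For every $K\ge1$ there is $\varepsilon_K>0$ with the following property. For every $n\ge1$ there is a normalized instance, with $R>0$, on which every $K$-balanced choice of stepsizes in (3) gives*

$$\min_{0\le k\le n}\|Ax_k-By_k\|\ge\frac{\varepsilon_KR}{\sqrt n}.$$

*Proof* We write $a\gtrsim b$ if $a$ is at least $b$ times a positive constant depending only on $K$.

*Step 1. A problem independent of $n$.* For $a>0$ let $h(a)=\min\{a,1/a\}^{1/3}$. Then $h(ab)\ge h(a)h(b)$, the function $a^2h(a)$ is increasing, and $h(a)/(6a)$ is a probability density on $(0,\infty)$.

Put $c_{-1}=1$. On a probability space $\Omega$, let all the $\mu_i$ and all the ratios $c_i/c_{i-1}$ be independent. Let $\mathbb P(\mu_i\le a)=a^{1/3}$ for $0<a\le1$, and let the ratios have density $h(a)/(6a)$. Given $\mu_i$ and the parameters of the earlier links, $c_i$ then has density

$$c\mapsto\frac{h(c/c_{i-1})}{6c}. \tag{7}$$

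In $L^2(\Omega;\ell^2\times\ell^2)$, define the operators, the constraints and the starting point pointwise by Problem 3.1. This is a normalized instance, the origin is a solution, and the starting point has norm $1$. The projections act pointwise. Hence the squared residual of this instance is $\mathbb E\|r_k\|^2$, where $r_k$ is the residual of Problem 3.1 with the random parameters.

We claim that there are $\eta>0$ and $\Lamb\!da\ge1$, depending only on $K$, such that for all $K$-balanced stepsizes and all $n$,

$$\sum_{k<n}\gamma_k\le\Lambda n\qquad\text{or}\qquad \mathbb E\|r_n\|^2\ge\frac{\eta}{1+\Lambda n}. \tag{8}$$

Fix the stepsizes, $n$, and $t\ge2K$ with $N=N(t)\ge1$. Let $l_0<\dots<l_{N-1}$ be the indices $k<n$ with $\gamma_k>t$. Put $l_N=n$, $s_0=0$, $s_{i+1}=l_i+1$, and

$$G_i=\sum_{k=s_i}^{l_i-1}\gamma_k,\qquad\text{so that}\qquad\sum_{i=0}^NG_i=\Sigma(t)-Nt .$$

Define $\Phi_i=V^2h(V/c_{i-1})$ if link $i$ starts at time $s_i$ with amplitude $V$, and $\Phi_i=0$ otherwise. Then $\Phi_0=1$, and $\Phi_i$ depends only on $(\mu_j,c_j)_{j<i}$. We write $\mathbb E_i$ for expectation conditional on these parameters. By the properties of $h$,

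$$d^2h(d/c_{i-1})\ge\Phi_i/8\qquad\text{whenever }d\ge V/2. \tag{9}$$

*Step 2. The gain at a long step.* Let $i<N$ and suppose that $\Phi_i>0$. Write $\alpha,\beta,\gamma$ for the stepsizes with index $l_i$. Since $\gamma>2K$, Definition 2.2 gives $\alpha,\beta\ge\gamma/(2K)\ge1$. Put $T=G_i+\gamma$. The event

$$\frac1{8T}\le\mu_i\le\frac1{4T} \tag{10}$$

has probability $\gtrsim T^{-1/3}$. Fix such a $\mu_i$ and apply Lemma 3.2 with $s=s_i$ and $l=l_i$. Put $u=\alpha\mu_i$. Then $J=ud$ and $\gamma/(16KT)\le u\le1/4$.

Consider the event that $c_i$ lies in $[w+J/4,\,w+J/2]$. This interval has length $ud/4$ and is contained in $[ud/4,d]$. On it the density (7) is at least $(u/4)^{1/3}h(d/c_{i-1})/(6d)$. The event therefore has conditional probability

$$\gtrsim u^{4/3}h(d/c_{i-1}).$$

On this event, link $i+1$ starts at time $s_{i+1}$ with $V'\ge\beta ud/8$ and $\beta u/8\le V'/c_i\le\beta$. Thus $h(V'/c_i)\ge(u/(8\beta))^{1/3}$, and

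$$\Phi_{i+1}\gtrsim\beta^{5/3}u^{7/3}d^2 .$$

Multiplying these bounds, using (9), and integrating over (10), we obtain

$$\mathbb E_i\Phi_{i+1}\gtrsim T^{-1/3}\Big(\frac\gamma T\Big)^{11/3}\gamma^{5/3}\Phi_i=\gamma^{4/3}\Big(\frac\gamma T\Big)^4\Phi_i\ge t^{4/3}\Big(1+\frac{G_i}t\Big)^{-4}\Phi_i. \tag{11}$$

The resulting inequality is trivial when $\Phi_i=0$.

*Step 3. The last link.* Suppose that $\Phi_N>0$. Put $T=1+G_N$, take $\mu_N$ as in (10), and apply Lemma 3.2 with $s=s_N$ and $l=n$. By (7), the event $c_N\in[d/2,d]$ has conditional probability $\gtrsim h(d/c_{N-1})$. On this event, $\|r_n\|^2\ge d^2/(8T)$. By (9),

$$\mathbb E_N\|r_n\|^2\gtrsim(1+G_N)^{-4/3}\Phi_N\ge\frac{t^{-1/3}}{1+\Sigma(t)}\Big(1+\frac{G_N}t\Big)^{-4}\Phi_N. \tag{12}$$

*Step 4. Proof of (8).* Let $\eta\in(0,1]$ be a common constant for (11) and (12). Taking expectations successively and using $N\ge1$, we find

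$$\mathbb E\|r_n\|^2\ge\frac{\eta\,(\eta t)^N}{1+\Sigma(t)}\prod_{i=0}^N\Big(1+\frac{G_i}t\Big)^{-4}.$$

Put $\varrho=\Sigma(t)/(Nt)\ge1$. The arithmetic mean of the $N+1$ numbers $1+G_i/t$ is $(1+N\varrho)/(N+1)\le\varrho$. Their product is therefore at most $\varrho^{N+1}\le\varrho^{2N}$, and

$$\mathbb E\|r_n\|^2\ge\frac{\eta}{1+\Sigma(t)}\big(\eta t\varrho^{-8}\big)^N. \tag{13}$$

Apply Lemma 2.5 with $t_0=\max\{2K,\eta^{-2}\}$. Case (i) is the first alternative in (8). In case (ii) we have $N(t)\ge1$ and $\varrho<t^{1/16}$, so $\eta t\varrho^{-8}\ge\eta t^{1/2}\ge1$. Since $\Sigma(t)\le\Lambda n$, (13) gives the second alternative.

*Step 5. Adding one slow coordinate.* Given $n$, put $\lambda=1/(4\Lambda n)$. Take the orthogonal sum of the instance in Step 1 and the unconstrained scalar problem $\sqrt\lambda\,x=\sqrt\lambda\,y$, started at $(0,1)$. The sum is normalized, and $0<R\le\sqrt2$.

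Let $k\le n$, and apply (8) with $k$ in place of $n$. Under the second alternative, the squared residual is at least $\eta/(1+\Lambda n)$. Under the first, the scalar summand has a residual of absolute value

$$\sqrt\lambda\prod_{j<k}(1-\alpha_j\lambda)(1-\beta_j\lambda)\ge\sqrt\lambda\,(1-2\lambda\Lambda n)=\frac{\sqrt\lambda}2 .$$

In both cases the residual is $\gtrsim R/\sqrt n$. □

**Remark 3.4** The instance is chosen before the stepsizes. Theorem 3.3 therefore covers every way of producing a common stepsize, including self-adaptive rules, line searches, random rules, and rules that know a solution. By Lemma 2.4, the best worst-case residual among all these rules has exact order $Rn^{-1/2}$.

For comparison, rule (4) satisfies $\sum_{k<n}\gamma_k=O(\sqrt n)$ by the Cauchy–Schwarz inequality. The scalar problem in Step 5, with $\lambda$ of order $n^{-1/2}$, shows that its worst-case residual has order at least $Rn^{-1/4}$.

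## 4 A lower bound without constraints

We now take $C=H_1$ and $Q=H_2$. In this case the three algorithms of [19] all have the form (3) with a common stepsize.

**Problem 4.1** Let $\nu$ be the probability measure $d\lambda/(\lambda\log^2(e/\lambda))$ on $(0,1]$. Put

$$H_1=L^2(0,1)\oplus L^2(\nu),\qquad H_2=L^2(0,1),\qquad H_3=L^2(0,1)\oplus L^2(0,1)\oplus L^2(\nu).$$

Denote the variable of $L^2(0,1)$ by $s$, and define

$$A(f,u)=(f,\,0,\,\sqrt\lambda\,u),\qquad By=(\sqrt{1-s}\,y,\,\sqrt s\,y,\,0).$$

Start from $f_0=1$, $u_0=1$ and $y_0=\sqrt{1-s}$.

This is a normalized instance, and the origin is a solution. The component $u$ can be reduced quickly only by many long steps. The pair $(f,y)$ does not tolerate that many.

**Theorem 4.2** *There is an absolute constant $\varepsilon>0$ such that, on Problem 4.1, every sequence of common stepsizes $\alpha_k=\beta_k=\gamma_k\ge0$ gives*

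$$\|Ax_n-By_n\|\ge\frac{\varepsilon}{\sqrt n\,(\log n)^{5/2}}\qquad\text{for all }n\ge2 .$$

*Proof* We may assume that $\|r_n\|\le1$. Below, $M_1,M_2,M_3\ge1$ are absolute constants.

We first bound the number of long steps. Fix $s\in(0,1)$, and put $c=\sqrt{1-s}$ and $d_k=cy_k-f_k$. Algorithm (3) reads

$$f_{k+1}=f_k+\gamma_kd_k,\qquad y_{k+1}=y_k+\gamma_k(cf_{k+1}-y_k).$$

Consequently,

$$d_{k+1}=(1-\gamma_k)^2d_k-\gamma_ksf_{k+1},\qquad d_0=-s.$$

This is recurrence (6) at $\sigma=-s$, so $f_n=\xi_n(-s)$ and $d_n=\zeta_n(-s)$.

The squared residual at the point $s$ is

$$\varphi(s)^2=d_n^2+sy_n^2=(y_n-cf_n)^2+sf_n^2 .$$

Hence the polynomial $F(s)=sE_n(-s)$, of degree at most $n+2$, satisfies $|F(s)|\le\frac32\varphi(s)$. Since $\int_0^1\varphi^2\le1$, Lemma 2.3(i) gives $\max_{[0,1]}|F|\le\frac32(n+3)$.

Let $1\le t\le n$. Lemma 2.6 and Lemma 2.3(ii), with $\sigma=t^{-2}$, yield

$$t^{-2}\Big(\frac{11}{10}\Big)^{N(t)}\le|F(-t^{-2})|\le\frac32(n+3)\,e^{2(n+2)/t}.$$

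Taking logarithms, we obtain $N(t)\le M_1(n/t+\log n)$. It follows that

$$m:=N(n)\le M_2\log n,\qquad \sum_{k<n,\ \gamma_k\le n}\gamma_k\le n+\int_1^nN(t)\,dt\le M_2\,n\log n. \tag{14}$$

We now turn to the other component, $u_n(\lambda)=\prod_{k<n}(1-\gamma_k\lambda)$. Put

$$b=\frac1{2M_2n\log n},\qquad b'=\frac b{2(m+1)^2},\qquad g(\lambda)=\prod_{k<n,\ \gamma_k>n}(1-\gamma_k\lambda).$$

By (14), $|u_n|\ge|g|/2$ on $[0,b]$. The polynomial $g$ has degree $m$ and $g(0)=1$. Lemma 2.3(i) therefore gives

$$\int_0^bg^2\ge2b',\qquad\int_0^{b'}g^2\le\frac12\int_0^bg^2 .$$

Thus $\int_{b'}^bg^2\ge b'$, and

$$\|r_n\|^2\ge\int_{b'}^b\lambda u_n^2\,d\nu\ge\frac{b'}{4\log^2(e/b')} .$$

By (14), $b'\ge1/(M_3n\log^3n)$. This proves the theorem. □

## 5 Acceleration by staggered stepsizes

In this section $C$ and $Q$ are closed affine subspaces, and the stepsizes need not be balanced. We describe a schedule by a word in the symbols $\mathsf x(a)$ and $\mathsf y(a)$. The symbol $\mathsf x(a)$ stands for an iteration of (3) with $(\alpha_k,\beta_k)=(a,0)$, and $\mathsf y(a)$ for one with $(\alpha_k,\beta_k)=(0,a)$.

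**Algorithm 5.1** Let $n\ge1$. If $n<18$, use $\alpha_k=\beta_k=1$. Otherwise choose $m\ge1$ with $2\cdot9^m\le n<18\cdot9^m$, and put

$$\mathsf u_0=\mathsf x(1),\qquad \mathsf u_j=\mathsf x(6^j/2)\quad(1\le j<m),\qquad \mathsf u_j=\mathsf y(3^m6^{j-m})\quad(m\le j<2m).$$

Define words by

$$\mathsf w_0=\mathsf y(1),\qquad \mathsf w_{j+1}=\mathsf w_j\,\mathsf u_j\,\mathsf w_j\,\mathsf u_j\,\mathsf w_j .$$

Run the $2\cdot9^m-1$ iterations of $\mathsf w_{2m}$, and use zero stepsizes in the remaining iterations.

**Theorem 5.2** *Let $\theta=\log18/\log81=0.6577\ldots$ On every normalized instance in which $C$ and $Q$ are affine, Algorithm 5.1 with horizon $n$ gives*

$$\|Ax_n-By_n\|\le7R\,n^{-\theta}.$$

*Proof* For $n<18$ this follows from Lemma 2.4, so let $n\ge18$. Let $C_0$ and $Q_0$ be the linear subspaces parallel to $C$ and $Q$, and put

$$X=AP_{C_0}A^*,\qquad Y=BP_{Q_0}B^*.$$

Then $0\le X,Y\le I$. The iterations $\mathsf x(a)$ and $\mathsf y(a)$ multiply the residual by $I-aX$ and $I-aY$, respectively. Let $U_j$ and $\Pi_j$ be the operators corresponding to $\mathsf u_j$ and $\mathsf w_j$. Thus $\Pi_0=I-Y$ and $\Pi_{j+1}=\Pi_jU_j\Pi_jU_j\Pi_j$.

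Define $W_0=I+Y$ and

$$W_j=\begin{cases}I+\frac13\,6^jX+3^jY,&1\le j<m,\\[2pt] I+\frac13\,6^m3^{j-m}X+\frac23\,3^m6^{j-m}Y,&m\le j\le2m.\end{cases}$$

We show by induction that $\Pi_j\ge0$, that $W_j$ is admissible for $\Pi_j$, and that $-4U_j$ is admissible for $\Pi_j$ when $j<2m$. For $j=0$ this follows from $(I-Y)^2(I+Y)\le I-Y$ and $U_0\ge0$.

By Lemma 2.8, the induction step reduces to

$$W_{j+1}\le3W_j-2U_j,\qquad -4U_{j+1}\le12W_j-16U_j, \tag{15}$$

where the second inequality is needed only for $j+1<2m$. For $j=0$, the right sides of (15) are

$$I+2X+3Y\qquad\text{and}\qquad-4(I-4X-3Y).$$

For $1\le j<m$, they are

$$I+\tfrac13\,6^{j+1}X+3^{j+1}Y\qquad\text{and}\qquad-4\big(I-\tfrac12\,6^{j+1}X-3^{j+1}Y\big).$$

For $j\ge m$, write $U_j=I-tY$ and $W_j=I+aX+\frac23tY$. The right sides are then

$$I+3aX+4tY\qquad\text{and}\qquad-4(I-3aX-6tY).$$

Since $X,Y\ge0$, (15) holds in each case, including the transition at $j=m-1$.

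Put $\Pi=\Pi_{2m}$. Since $W_{2m}\ge I+\frac13\,18^m(X+Y)$, admissibility gives

$$\tfrac13\,18^m\,\Pi(X+Y)\Pi\le\Pi-\Pi^2\le\tfrac14I. \tag{16}$$

Define $D(x,y)=AP_{C_0}x-BP_{Q_0}y$, so that $DD^*=X+Y$. If $(x^*,y^*)$ is the solution nearest to the starting point, then $r_0=D(x_0-x^*,y_0-y^*)$. Hence, by (16),

$$\|r_n\|\le\|\Pi D\|R\le18^{-m/2}R=(9^m)^{-\theta}R\le(18/n)^\theta R\le7Rn^{-\theta}.$$

□

Along a sparse sequence of iterations, knowledge of the norms can be dispensed with.

**Corollary 5.3** *There are fixed nonnegative sequences $\{\alpha_k\}$, $\{\beta_k\}$ and fixed indices $n_j\to\infty$ with the following property. For every consistent SEP with affine $C$, $Q$ and arbitrary bounded $A$, $B$, every starting point in $C\times Q$, and every $\theta'<\theta$, algorithm (3) gives*

$$\|Ax_{n_j}-By_{n_j}\|=O(n_j^{-\theta'}).$$

*Proof* Put $n_0=0$. Suppose that the first $n_{j-1}$ pairs of stepsizes have been defined. Let

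$$D_j=\prod_{k<n_{j-1}}(1+2j\alpha_k)(1+2j\beta_k),$$

and choose an integer $L_j\ge\max\{n_{j-1},(jD_j)^j\}$. Append the stepsizes of Algorithm 5.1 with horizon $L_j$, each divided by $j$. Put $n_j=n_{j-1}+L_j$.

Let $j\ge\max\{\|A\|^2,\|B\|^2\}$, and let $R$ be the initial distance to $S$. A half-step of size $a$ increases the distance to any solution by a factor of at most $1+2ja$. The distance to $S$ at iterate $n_{j-1}$ is therefore at most $D_jR$. Theorem 5.2, applied to $A/\sqrt j$ and $B/\sqrt j$, gives

$$\|r_{n_j}\|\le7\sqrt j\,D_jR\,L_j^{-\theta}\le7R\,L_j^{1/j-\theta}.$$

Since $L_j\ge n_j/2$, the assertion follows. □

**Remark 5.4** Suppose that a normalized affine instance satisfies

$$\operatorname{dist}((x,y),S)^2\le\kappa\|Ax-By\|^2\qquad\text{on }C\times Q$$

for some $\kappa\ge1$. Then Algorithm 5.1 with horizon $\lceil(14\sqrt\kappa)^{1/\theta}\rceil$ halves the residual. Repeating it reduces the residual by a factor $\epsilon\in(0,\frac12]$ in $O(\kappa^{0.761}\log(1/\epsilon))$ iterations.

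**Remark 5.5** Theorem 5.2 bounds only the final residual, and intermediate residuals may be large. We do not claim that $\theta$ is optimal. We also leave open whether unbalanced stepsizes can improve the order $n^{-1/2}$ for general convex sets, since the proof of Theorem 5.2 uses linearity.
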